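# A sharp four-thirds bound for propensity score weighting by conditional likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inverse probability weighting of a nonprobability sample whose propensity model is fitted with the help of a probability sample. When the latter is a Poisson sample, conditional likelihood estimates the propensity parameter at least as efficiently as pseudo-likelihood. We ask what this implies for the population mean. The ordering does not carry over, but the loss has a universal limit. For every population and study variable, the asymptotic variance under conditional likelihood is at most 4/3 of that under pseudo-likelihood. The constant is sharp, and there is no bound in the opposite direction. The same guarantee holds against the best partial use of the survey weights, chosen separately for each study variable, and no unbiased estimating equation that ignores the study variable has a better guarantee. For complex designs we find the exact worst case in terms of design effects. We also show that combining the two likelihood estimators restores the bound 4/3 under every design.

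**Keywords:** conditional likelihood, data integration, design effect, minimax efficiency, nonprobability samples, pseudo-likelihood

## 1 Introduction

Volunteer panels and other nonprobability samples are often weighted by the inverse of an estimated participation probability. Since nonparticipants are not observed, this probability is fitted with the help of a reference probability sample that records the same covariates. The model is usually fitted once, and the resulting weights are used for many study variables.

There are two main ways to fit it. The pseudo-likelihood of Chen, Li and Wu (2020) gives each reference unit its survey weight, as does the adjusted logistic method of Wang, Valliant and Li (2021). The conditional likelihood of Kim and Kwon (2024) and Beaumont et al. (2024) conditions on the union of the samples and uses the survey weights only as an offset. Savitsky et al. (2023) give a related method for unlinked samples. Scott and Wild (2002) study the analogous choice of weights in case-control studies.

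The efficiency theory of conditional likelihood concerns the propensity parameter. A more accurate propensity estimate need not give a more accurate weighted mean (Henmi and Eguchi, 2004; Graham, Pinto and Egel, 2012). For the mean, Beresovsky, Gershunskaya and Savitsky (2023) derive variances under several fitting methods and compare them numerically. Morikawa and Kim (2026) develop efficiency theory for a different setting, in which the reference sample also records the study variable. We know of no earlier bound comparing the two weighted means uniformly over populations and study variables.

Our question comes from Leedy and Kim (2026). They develop the inverse probability weighted (IPW) estimator based on conditional likelihood and conclude that it outperforms its pseudo-likelihood counterpart, as it does in all their simulations. They also refer to a theoretical comparison in a supplement, which we have not seen. We ask how much an analyst can lose by switching to conditional likelihood.

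We make three contributions. First, we show that some study variable loses in almost any population, but that under Poisson sampling its variance rises by at most one third. This holds whatever the number of covariates, the sampling fractions or the spread of the weights. Second, we prove that conditional likelihood is minimax. It comes within 4/3 of the best weighted fit for every study variable at once, and no other estimating equation for the propensity parameter guarantees less. Third, we determine the sharp constant for complex designs and give an estimator that keeps the constant 4/3, relative to pseudo-likelihood, under all of them.

Our upper bounds use the multiplier technique known as the S-procedure (Pólik and Terlaky, 2007). One branch of the constant for complex designs is the Kantorovich constant, familiar from the inefficiency of least squares (Bloomfield and Watson, 1975).

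Section 2 defines the estimators and their variances. Section 3 treats Poisson reference samples, and Section 4 treats general designs. Section 5 gives numerical values and Section 6 discusses limitations. The proofs of Lemma 1 and of the theorems are in the Appendix.

## 2 Basic Setup

Let $U=\{1,\dots,N\}$ be a finite population with fixed values $(x_i,y_i)$. The vectors $x_i\in\mathbb R^m$ contain an intercept and span $\mathbb R^m$. The target is $\theta=N^{-1}\sum_i y_i$, and unrestricted sums run over $U$.

Sample A is a probability sample with indicators $\delta_i^{A}$, inclusion probabilities $a_i\in(0,1]$ and survey weights $d_i=1/a_i$. Sample B is independent of A. Its indicators $\delta_i^B$ are independent, with probabilities $p_i=p_i(\phi)=\operatorname{logistic}(x_i^\top\phi)$. We observe $x_i$, $a_i$ and both indicators on $A\cup B$, and $y_i$ on $B$. Any estimator $\hat\phi$ gives the IPW estimator

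$$
\hat\theta=\frac{\sum_{i\in B}y_i/p_i(\hat\phi)}{\sum_{i\in B}1/p_i(\hat\phi)}. \tag{1}
$$

The pseudo-likelihood (PL) estimator of $\phi$ maximizes

$$
\ell_{\rm PL}(\phi)=\sum_{i\in B}x_i^\top\phi+\sum_{i\in A}d_i\log\{1-p_i(\phi)\}. \tag{2}
$$

For case weights $c_i\in[1,d_i]$, we also consider

$$
\ell_c(\phi)=\sum_{i\in B}\log\sigma_i+\sum_{i\in A\setminus B}c_i\log(1-\sigma_i),
\qquad
\sigma_i=\frac{p_i(\phi)}{p_i(\phi)+c_ia_i\{1-p_i(\phi)\}}. \tag{3}
$$

The choice $c_i=1$ is the conditional likelihood (CL), and (1) is then the IPW estimator of Leedy and Kim (2026). The choice $c_i=d_i$ is the fully weighted fit (W), a version of PL that uses the overlap between the samples. Intermediate choices include trimmed weights and fractional powers of the weights.

Put $\xi_i=\delta_i^B-p_i$, $\zeta_i=d_i\delta_i^A-1$ and $R_i=\xi_i-p_i(1-\delta_i^B)\zeta_i$. Differentiating (2) and (3) gives the scores

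$$
S_{\rm PL}=\sum_i x_i(\xi_i-p_i\zeta_i),\qquad S_c=\sum_i\psi_ix_iR_i,\qquad \psi_i=\frac1{1+\tau_ir_i}, \tag{4}
$$

where

$$
r_i=p_i(d_i-1),\qquad \tau_i=\frac{d_i/c_i-1}{d_i-1}\in[0,1].
$$

If $d_i=1$, then $r_i=0$ and $\tau_i$ may be chosen freely. For small sampling fractions, $r_i$ is the local ratio of the two sampling rates. CL has $\tau_i=1$ and $\psi_i=\omega_i:=1/(1+r_i)$, while W has $\tau_i=0$ and $\psi_i=1$.

Let $\mu_i=p_i(1-p_i)$ and give $\mathbb R^N$ the inner product $\langle t,t'\rangle=\sum_i\mu_it_it_i'$. Products of vectors are taken coordinatewise. Let $H=\{(x_i^\top\gamma)_{i\in U}:\gamma\in\mathbb R^m\}$, with orthogonal projection $\Pi$. Define

$$
v_i=\frac{y_i-\theta}{p_i},\qquad b=\sum_i\mu_ix_iv_i,\qquad
g_i^c=\psi_ix_i^\top\Big(\sum_j\mu_j\psi_jx_jx_j^\top\Big)^{-1}b. \tag{5}
$$

Thus $g^c$ is the unique vector in $\psi H$ with $\Pi g^c=\Pi v$. In particular, $g^{\rm W}=\Pi v$.

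**Lemma 1.** *Consider a sequence of populations and designs, with $n\to\infty$, such that*

1. *$x_i$ and $y_i$ are bounded, and the smallest eigenvalue of $N^{-1}\sum_i x_ix_i^\top$ is bounded away from zero;*
2. *$a_i$ and $p_i$ are uniformly of exact order $n/N$, and $\bar p=\max_ip_i$ is bounded away from one;*
3. *$\operatorname{Var}(\sum_i\zeta_it_i)\le K\sum_i(d_i-1)t_i^2$ for all $t$ and a fixed $K$.*

*Then $\hat\theta_c-\theta=L_c/N+O_p(n^{-1})$ and $\hat\theta_{\rm PL}-\theta=L_{\rm PL}/N+O_p(n^{-1})$, where*

$$
\begin{aligned}
L_c&=\sum_i\xi_i(v_i-g_i^c)+\sum_i\zeta_i(1-\delta_i^B)p_ig_i^c,\\
L_{\rm PL}&=\sum_i\xi_i(v_i-g_i^{\rm W})+\sum_i\zeta_ip_ig_i^{\rm W}.
\end{aligned} \tag{6}
$$

Lemma 1 is a standard expansion of the kind given by Chen, Li and Wu (2020) and Leedy and Kim (2026). We keep the overlap terms, so the sampling fractions need not be small.

In each line of (6), the second sum has mean zero given B. The variances of $L_c$ and $L_{\rm PL}$ are therefore

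$$
V_c=\|v-g^c\|^2+D(g^c),\qquad V_{\rm PL}=\|v-g^{\rm W}\|^2+D^*(g^{\rm W}), \tag{7}
$$

where $D^*(t)=\operatorname{Var}(\sum_i\zeta_ip_it_i)$ and

$$
D(t)=\operatorname{Var}\Big(\sum_i\zeta_i\mu_it_i\Big)+\sum_i(d_i-1)p_i^2\mu_it_i^2. \tag{8}
$$

All our comparisons concern these linearization variances and hold exactly at each $N$. The first shows that CL essentially never dominates PL.

**Proposition 1.** *Under any design for A, if $\dim(H+\omega H)\ge m+2$, then $V_{\rm CL}>V_{\rm PL}$ for some study variable.*

*Proof.* For $t\in H$, write the element of $\omega H$ with projection $t$ as $t+u(t)$. The linear map $u:H\to H^\perp$ has rank $\dim(H+\omega H)-m$, so it is injective on some plane $H_2\subset H$. For $v=t-Mu(t)$, equation (7) gives

$$
V_{\rm CL}-V_{\rm PL}\ge(2M+1)\|u(t)\|^2-D^*(t).
$$

For large $M$ this is positive at every nonzero $t\in H_2$. Choose such a $t$ with $\sum_i p_iv_i=0$, and put $y_i=p_iv_i$. ∎

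The dimension condition holds in the correctly specified simulation design of Leedy and Kim (2026). There the covariates are continuous and $\omega$ is not a ratio of affine functions, so $\dim(H+\omega H)=2m=6$ almost surely.

## 3 Efficiency under Poisson Sampling

In this section the $\delta_i^A$ are independent. Then

$$
D(t)=D_0(t):=\langle t,rt\rangle,\qquad D^*(t)=\Big\langle t,\frac{rt}{1-p}\Big\rangle\ge D_0(t), \tag{9}
$$

and hence $V_{\rm W}\le V_{\rm PL}$.

### 3.1 The four-thirds bound

**Theorem 1.** *If A is a Poisson sample, then for every population and every study variable,*

$$
V_{\rm CL}\le\frac43\,\min_{1\le c_i\le d_i}V_c .
$$

The minimum is taken after the study variable is given. The competitor may thus tune all $N$ case weights with full knowledge of the population, while CL uses one fit for every study variable.

To show sharpness we use a *two-group population*. It has groups $j=0,1$, each split in half by a sign $s=\pm1$. The covariate is $x=(1,j,s)^\top$, and $p_i$ and $a_i$ depend only on the group. The group sizes are chosen so that the groups have equal totals of $\mu_i$. Rational parameter values give actual populations, which can be replicated to meet the conditions of Lemma 1.

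Write $(t_0,t_1)$ for the vector that equals $st_j$ in group $j$, and divide all variances by $\sum_i\mu_i$. Every $v=(v_0,v_1)$ arises from the study variable $y=pv$, which has mean zero. If $v_0+v_1=2$, symmetry in $s$ gives

$$
\begin{gathered}
\|t\|^2=\frac{t_0^2+t_1^2}{2},\qquad D_0(t)=\frac{r_0t_0^2+r_1t_1^2}{2},\\
g^{\rm W}=(1,1),\qquad g^{\rm CL}=\frac{2(1+r_1,\ 1+r_0)}{2+r_0+r_1}.
\end{gathered} \tag{10}
$$

**Corollary 1.** *Under Poisson sampling, $V_{\rm CL}\le\frac43V_{\rm PL}$. Even among designs with equal inclusion probabilities, the ratio $V_{\rm CL}/V_{\rm PL}$ has supremum $4/3$ and infimum $0$.*

*Proof.* The inequality follows from Theorem 1 and (9). In the two-group population take $r_1=1$ and $v=(0,2)$. Then (7) and (10) give

$$
V_{\rm CL}=2,\qquad V_{\rm W}=\frac{3+r_0}{2},\qquad
V_{\rm PL}=1+\frac12\Big(\frac{r_0}{1-p_0}+\frac1{1-p_1}\Big). \tag{11}
$$

Let $a_i=a\to0$ with $p_j=r_ja/(1-a)$. The ratio tends to $4/(3+r_0)$, and $r_0>0$ is arbitrary. ∎

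**Remark 1.** Under conditions 1 and 2 of Lemma 1, Theorem 1 extends to simple random sampling with constant $4/3+O(N^{-1}+\bar p^2)$. Apart from factors $N/(N-1)$, this design subtracts $(d-1)N^{-1}(\sum_i\mu_ig_i^c)^2$ from the Poisson variance. Since $\sum_i\mu_ig_i^c=\sum_i\mu_iv_i=-\sum_ip_i^2v_i$, the subtracted term is at most $\bar p^2D_0(v)/(1-\bar p)$. The Poisson variance is at least $D_0(v)/(1+\max_i r_i)$, which proves the claim. The comparison with PL extends in the same way, using $\sum_ip_ig_i^{\rm W}=\sum_ip_i^2(g_i^{\rm W}-v_i)$.

### 3.2 Minimax optimality

We next allow any other way of fitting $\phi$ by estimating equations. Call $\hat\phi$ a *Z-estimator* if it solves

$$
\sum_ik_i(\delta_i^A,\delta_i^B;\phi)=0,
$$

where the functions $k_i\in\mathbb R^m$ are smooth in $\phi$, do not involve the study variable, and have mean zero under every $\phi$. We require $k_i(0,0;\phi)=0$, because unsampled units are not observed, and that $J=-\sum_iE(\partial k_i/\partial\phi^\top)$ be nonsingular. The class includes (4) and calibration equations. To first order it also includes generalized method of moments combinations of such equations.

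The linearization of $\hat\phi-\phi$ is $Z=J^{-1}\sum_ik_i$. The linearization variance of (1), on the scale of (7), is

$$
V=\operatorname{Var}\Big(\sum_i\xi_iv_i-b^\top Z\Big).
$$

**Lemma 2.** *Under any design, $E(b^\top Z\mid B)=\sum_i\xi_ig_i$ for a vector $g$ that satisfies $\Pi g=\Pi v$ and depends on the study variable only through $\Pi v$. Under Poisson sampling, $V\ge\|v-g\|^2+D_0(g)$.*

*Proof.* The mean-zero functions of $(\delta_i^A,\delta_i^B)$ that vanish at $(0,0)$ are spanned by $R_i$ and $\delta_i^B\zeta_i$. Write $k_i=\alpha_iR_i+\beta_i\delta_i^B\zeta_i$. Differentiating $E_\phi k_i=0$ gives

$$
J=\sum_iE(k_i\xi_i)x_i^\top=\sum_i\mu_i\alpha_ix_i^\top .
$$

Hence $g_i=b^\top J^{-1}\alpha_i$ satisfies $\sum_i\mu_ig_ix_i=b$, which proves the first claim. Under Poisson sampling, the variables $\xi_i$, $(1-\delta_i^B)\zeta_i$ and $\delta_i^B\zeta_i$ are all uncorrelated. Dropping the variance contributed by the last of these gives the inequality. ∎

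**Theorem 2.** *There are a population, a Poisson design and three study variables such that every Z-estimator has $V\ge\frac43\min_cV_c>0$ for at least one of the three. Consequently,*

$$
\sup_{\substack{\text{populations,}\\ \text{Poisson designs}}}\ \inf_{\text{Z-estimators}}\ \sup_y\ \frac{V}{\min_cV_c}=\frac43 .
$$

Here ratios $0/0$ are omitted. Theorems 1 and 2 give conditional likelihood an optimality property for the mean itself: it has the smallest possible worst-case loss relative to the best weighted fit. By Corollary 1, the corresponding worst case for PL is infinite.

## 4 Efficiency under Complex Designs

### 4.1 The exact effect of the design

Conditional likelihood ignores dependence within Sample A. We measure this dependence by design effects relative to Poisson sampling. Suppose that, for some $0<\kappa_-\le\kappa_+<\infty$,

$$
\kappa_-D_0(t)\le D(t)\le\kappa_+D_0(t)\qquad\text{for all }t\in\operatorname{span}(g^{\rm CL},g^{\rm W}). \tag{12}
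$$

**Theorem 3.** *Under (12), $V_{\rm CL}\le\rho V_{\rm W}$, where*

$$
\rho=\frac1{1-q^2},\qquad
q=\max\left\{\frac{2}{1+\sqrt{1+8\kappa_-}},\ \frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-}\right\}. \tag{13}
$$

*For every $\kappa_-<\kappa_+$, there are equal-probability cluster designs satisfying (12) for which both $V_{\rm CL}/V_{\rm W}$ and $V_{\rm CL}/V_{\rm PL}$ are arbitrarily close to $\rho$.*

The first term in (13) is the effect found in Section 3. The second is the Kantorovich loss from weighting the estimating equation with the wrong covariance. The two losses do not compound, since the worst case is their maximum. In particular, $\rho\le4/3$ exactly when $\kappa_-\ge1$ and $\kappa_+\le3\kappa_-$. Design effects ranging from 1 to 3 therefore leave the Poisson constant unchanged.

**Remark 2.** The upper bound also applies to PL when the participation probabilities are small. Under condition 3 of Lemma 1,

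$$
\big\{D(t)^{1/2}-D^*(t)^{1/2}\big\}^2\le\operatorname{Var}\Big(\sum_i\zeta_i\delta_i^Bp_it_i\Big)\le\frac{K\bar p}{1-\bar p}D_0(t).
$$

Thus $V_{\rm PL}/V_{\rm W}\to1$ as $\bar p\to0$ with $K$ and $\kappa_-$ fixed.

**Remark 3.** Stratification can remove the bound altogether. In a two-group population with $r_0\ne r_1$, draw simple random samples with proportional allocation from the four cells $(j,s)$. For $v=(1,1)$, the variable $pg^{\rm W}$ is constant within strata. Hence $V_{\rm PL}=0$, whereas $V_{\rm CL}\ge\|g^{\rm CL}-g^{\rm W}\|^2>0$.

### 4.2 Restoring the bound

The next theorem shows that an improvement on PL for $\phi$ has a bounded cost for $\theta$, whatever the design. Let $Z_{\rm PL}$ and $Z_{\rm CL}$ denote the linearizations of the two estimators of $\phi$.

**Theorem 4.** *For any design for A, any Z-estimator and any study variable:*

1. *if $\operatorname{Var}(Z)\preceq\operatorname{Var}(Z_{\rm PL})$, then $V\le2V_{\rm PL}$;*
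2. *if $\operatorname{Cov}(Z,Z-Z_{\rm PL})=0$, then $V\le\frac43V_{\rm PL}$.*

*Neither constant can be reduced.*

The condition in part 2 is the orthogonality property of an efficient estimator (Hausman, 1978). It holds for any optimally weighted method of moments (Hansen, 1982) whose equations include the PL score. A simple example is

$$
\hat\phi_{\rm opt}=\hat\phi_{\rm PL}-\Gamma(\hat\phi_{\rm PL}-\hat\phi_{\rm CL}),
$$

where $\Gamma$ is a coefficient matrix in the linear regression of $Z_{\rm PL}$ on $Z_{\rm PL}-Z_{\rm CL}$. Replacing $\Gamma$ by a consistent estimator leaves the linearization unchanged.

**Corollary 2.** *Under every design, the linearization covariance of $\hat\phi_{\rm opt}$ is no larger than that of either PL or CL, and its IPW estimator satisfies $V_{\rm opt}\le\frac43V_{\rm PL}$. Under Poisson sampling, it has the same linearization as CL.*

*Proof.* The linearization $Z_{\rm opt}=(I-\Gamma)Z_{\rm PL}+\Gamma Z_{\rm CL}$ is that of a Z-estimator with $J=I$. As a regression residual, it is uncorrelated with $Z_{\rm PL}-Z_{\rm CL}$, and hence with $Z_{\rm opt}-Z_{\rm PL}$ and $Z_{\rm opt}-Z_{\rm CL}$. This gives the covariance ordering, and Theorem 4 gives the bound.

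Under Poisson sampling, (4) and $\omega_i(1+r_i)=1$ yield

$$
\operatorname{Var}(S_{\rm CL})=\sum_i\mu_i\omega_ix_ix_i^\top=J_{\rm CL},\qquad
\operatorname{Cov}(S_{\rm CL},S_{\rm PL})=\sum_i\mu_ix_ix_i^\top=J_{\rm PL}. \tag{14}
$$

So $Z_{\rm CL}$ is uncorrelated with $Z_{\rm PL}-Z_{\rm CL}$ and is itself the regression residual. ∎

## 5 Numerical Illustration

The values in this section are evaluations of the formulas above. Table 1 uses (11) with $a=1/101$ and $p_1=0.01$. The study variable equals $s$ in group 1 and zero in group 0, so a covariate matters in one group only.

**Table 1.** Variance ratios in the two-group population.

| $p_0/p_1$ | 0.1 | 0.25 | 0.5 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|---|---|
| $V_{\rm CL}/V_{\rm W}$ | 1.290 | 1.231 | 1.143 | 1.000 | 0.800 | 0.571 | 0.308 |
| $V_{\rm CL}/V_{\rm PL}$ | 1.286 | 1.227 | 1.139 | 0.995 | 0.792 | 0.557 | 0.283 |

A sizeable loss does not require extreme weights. With participation rates of 1% and 0.25%, conditional likelihood raises the variance by 23%. When the covariate instead matters in the under-represented group, conditional likelihood gains substantially.

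Table 2 gives the constant of Theorem 3.

**Table 2.** The worst-case ratio $\rho$.

| | $\kappa_+=2\kappa_-$ | $\kappa_+=3\kappa_-$ | $\kappa_+=5\kappa_-$ | $\kappa_+=10\kappa_-$ |
|---|---|---|---|---|
| $\kappa_-=0.25$ | 2.155 | 2.155 | 2.155 | 3.025 |
| $\kappa_-=0.5$ | 1.618 | 1.618 | 1.800 | 3.025 |
| $\kappa_-=1$ | 1.333 | 1.333 | 1.800 | 3.025 |
| $\kappa_-=2$ | 1.180 | 1.333 | 1.800 | 3.025 |

## 6 Conclusion

Conditional likelihood does not dominate pseudo-likelihood for estimating a population mean. With a Poisson reference sample, however, it raises the variance by at most one third, can lower it by any factor, and is minimax relative to the weighted fits. Theorem 3 identifies the design effects under which the bound relative to pseudo-likelihood survives, and Corollary 2 restores it for all other designs. Because the bounds hold for every study variable, they also hold in the positive semidefinite order for vectors of means.

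The results have two limitations. First, they are first-order comparisons under a correct propensity model with independent participation. Second, they concern the IPW estimator (1), and do not cover doubly robust or calibrated estimators.

Two questions remain open. One is the sharp constant relative to the whole family (3) under a complex design. The other is the corresponding comparison for the generalized entropy calibration estimator of Leedy and Kim (2026) when its outcome model is wrong.

## Appendix: Proofs

### Proof of Lemma 1

The functions (2) and (3) are concave. Within unit distance of the true $\phi$, each sampled unit contributes a bounded amount to their first three derivatives, because $c_i\sigma_i\le d_ip_i(\phi)$ is bounded there.

At the true $\phi$, condition 3 shows that the score $S$ is $O_p(n^{1/2})$ and the Hessian is $-J+O_p(n^{1/2})$. Here $J=\sum_i\mu_i\psi_ix_ix_i^\top$, with $\psi_i=1$ for PL, and the eigenvalues of $J$ are of order $n$. The third derivatives are uniformly $O_p(n)$. Taylor's theorem and concavity give a maximizer, with probability tending to one, that satisfies $\hat\phi-\phi=J^{-1}S+O_p(n^{-1})$.

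Since $\sum_ip_iv_i=0$ and $\partial p_i^{-1}/\partial\phi=-(1-p_i)x_i/p_i$, a second expansion gives

$$
\sum_{i\in B}\frac{y_i-\theta}{p_i(\hat\phi)}=\sum_i\xi_iv_i-b^\top J^{-1}S+O_p(N/n).
$$

The denominator of (1) is $N\{1+O_p(n^{-1/2})\}$. Substituting (4) and $b^\top J^{-1}\psi_ix_i=g_i^c$ gives (6). ∎

### Proof of Theorem 1

Fix $c$, and write $g=g^{\rm CL}$, $f=g^c$, $u=g-f$ and $e=v-f$. Since $\Pi g=\Pi f$, the vector $u$ is orthogonal to $H$. Both $(1+r)g$ and $(1+\tau r)f$ belong to $H$. Taking the inner product of their difference with $u$ gives

$$
\|u\|^2+\langle ru,\ g-\tau f\rangle=0. \tag{15}
$$

By (7) and (9), $V_c=\|e\|^2+\langle f,rf\rangle$ and $V_{\rm CL}=\|e-u\|^2+\langle g,rg\rangle$. Adding 12 times (15) to $4V_c-3V_{\rm CL}$ yields

$$
4V_c-3V_{\rm CL}=\|e+3u\|^2+\sum_i\mu_ir_i\big\{4f_i^2-3g_i^2+12(g_i-f_i)(g_i-\tau_if_i)\big\}.
$$

The expression in braces equals

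$$
(1-\tau_i)(3g_i-2f_i)^2+\tau_i(3g_i-4f_i)^2 ,
$$

which is nonnegative because $0\le\tau_i\le1$. ∎

### Proof of Theorem 2

Take three groups of equal size, each split in half by a sign $s$, and let $x=(1,s)^\top$. Let $a_i=a<1/2$ and $p_i=a/(1-a)$, so that $r_i=1$. Divide all variances by $\sum_i\mu_i$.

For $j=1,2,3$, let $v^{(j)}$ equal $3s$ in group $j$ and zero elsewhere, and put $y^{(j)}=pv^{(j)}$. Then $\|v^{(j)}\|^2=3$ and $\Pi v^{(j)}=s$, and the three vectors average to $s$.

By Lemma 2, a given Z-estimator has the same vector $g$ for all three study variables, with $\Pi g=s$. Hence $\langle s,g\rangle=1$ and $\|g\|^2\ge1$. The average of its three variances is at least

$$
\frac13\sum_{j=1}^3\|v^{(j)}-g\|^2+\|g\|^2=3-2\langle s,g\rangle+2\|g\|^2\ge3 .
$$

For $y^{(j)}$, choose $c_i=d_i$ in group $j$ and $c_i=1$ elsewhere. Then $\psi$ equals $1$ in group $j$ and $1/2$ elsewhere, so $g^c$ equals $3s/2$ in group $j$ and $3s/4$ elsewhere. Therefore

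$$
V_c=\frac13\Big(\frac94+\frac94\Big)+\frac23\Big(\frac9{16}+\frac9{16}\Big)=\frac94 .
$$

Every choice of $c$ has $V_c\ge\|v^{(j)}\|^2/2>0$. Thus $V/\min_cV_c\ge4/3$ for some $j$. Theorem 1 gives the matching upper bound. ∎

### Proof of Theorem 3

*Upper bound.* Use the notation of the proof of Theorem 1 with $f=g^{\rm W}$, so that (15) reads $\|u\|^2+\langle ru,g\rangle=0$. By (12), the forms $D_0$ and $D$ can be diagonalized together on $\operatorname{span}(g,f)$. That is, there are at most two linear functionals $t\mapsto t_{(k)}$ with

$$
D_0(t)=\sum_kt_{(k)}^2,\qquad D(t)=\sum_k\kappa_kt_{(k)}^2,\qquad \kappa_-\le\kappa_k\le\kappa_+ .
$$

Add $\lambda=2\kappa_-/(1-q)$ times (15) to $\rho V_{\rm W}-V_{\rm CL}$. Using $\rho-1=\rho q^2$, we obtain

$$
\begin{aligned}
\rho V_{\rm W}-V_{\rm CL}={}&(\rho-1)\Big\|e+\frac u{\rho-1}\Big\|^2+(\lambda-q^{-2})\|u\|^2\\
&+\rho\sum_k\kappa_k\Big[q^2g_{(k)}^2+u_{(k)}^2+2\Big\{(1+q)\frac{\kappa_-}{\kappa_k}-1\Big\}g_{(k)}u_{(k)}\Big].
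\end{aligned}
$$

Since $q$ is at least the first term in (13), we have $2\kappa_-q^2\ge1-q$, or $\lambda\ge q^{-2}$. Since $q$ is at least the second term, $(1+q)\kappa_-/\kappa_+\ge1-q$. Each quantity in braces therefore lies in $[-q,q]$, and every term on the right is nonnegative.

*Constructing cluster designs.* Take a two-group population with fixed $r_0,r_1>0$ and a small common inclusion probability $a$. Select clusters independently with probability $a$. We claim that, on the plane of vectors $(t_0,t_1)$, $D$ can approximate any form lying strictly between $\kappa_-D_0$ and $\kappa_+D_0$.

The second term of (8) is at most $\bar pD_0(t)$, and $\bar p<\kappa_-$ for small $a$. A cluster whose signs sum to $z_j$ in group $j$ contributes $(d-1)(z_0\mu_0t_0+z_1\mu_1t_1)^2$ to the first term. It is therefore enough to make $N^{-1}\sum zz^\top$, summed over clusters, approximate a given positive definite matrix $w_1w_1^\top+w_2w_2^\top$.

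For a large integer $M$, form $\lfloor N/(2M^2)\rfloor$ clusters of each of the four types $z=\pm\lfloor Mw_1\rfloor,\pm\lfloor Mw_2\rfloor$, using $|z_j|$ units from group $j$. These clusters use $O(N/M)$ units, with equally many of each sign in each group. Pair the remaining units within groups, with opposite signs, so that the pairs have $z=0$. Letting $N\to\infty$ and then $M\to\infty$ proves the claim. For fixed $M$ the cluster sizes are bounded, so Lemma 1 applies.

Moreover, $D^*(t)$ is the first term of (8) evaluated at $t/(1-p)$, so $V_{\rm PL}/V_{\rm W}\to1$ as $a\to0$. By continuity, it remains to approach each branch of (13) with some form $D$ between $\kappa_-D_0$ and $\kappa_+D_0$.

*First branch.* Let $q\in(0,1)$ solve $2\kappa_-q^2=1-q$. Take $D=\kappa_-D_0$, $r_1=2q$ and $v=(2-1/q,\ 1/q)$, and let $r_0\to0$. By (10), $g^{\rm CL}\to(1+2q,\ 1)/(1+q)$. Substitution in (7) gives

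$$
V_{\rm W}\to\frac{(1-q)(2-q)}{2q^2},\qquad V_{\rm CL}\to\frac{2-q}{2q^2(1+q)} .
$$

The ratio tends to $1/(1-q^2)$.

*Second branch.* Let $q=(\kappa_+-\kappa_-)/(\kappa_++\kappa_-)$. Choose $\tilde r_0,\tilde r_1>0$ with $(\tilde r_0-\tilde r_1)^2=4q^2\tilde r_0\tilde r_1$. Take $v=f=(1,1)$ and $r_j=T\tilde r_j$, and let $T\to\infty$. Then $g\to2(\tilde r_1,\tilde r_0)/(\tilde r_0+\tilde r_1)$.

In the inner product defined by $D_0/T$, the limits of $g$ and $u=g-f$ are orthogonal, and the length of $u$ is $q$ times that of $g$. So there are orthonormal coordinates in which, up to a common scale, these limits satisfy $g=(1,1)$ and $f=(1+q,1-q)$. Let $D$ have design effects $\kappa_-$ and $\kappa_+$ along these two axes. The squared norms in (7) stay bounded while $D$ is of order $T$. Hence

$$
\frac{V_{\rm CL}}{V_{\rm W}}\to\frac{\kappa_-+\kappa_+}{\kappa_-(1+q)^2+\kappa_+(1-q)^2}=\frac1{1-q^2}. \qquad ∎
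$$

### Proof of Theorem 4

Let $f=g^{\rm W}$. By Lemma 2,

$$
b^\top Z=\sum_i\xi_ig_i+Q,\qquad b^\top Z_{\rm PL}=\sum_i\xi_if_i+Q_0,
$$

where $Q$ and $Q_0$ have mean zero given B, and $u=g-f$ is orthogonal to $f$. With $e=v-f$,

$$
V=\|e-u\|^2+EQ^2,\qquad V_{\rm PL}=\|e\|^2+EQ_0^2 .
$$

In part 1, the hypothesis gives $\|u\|^2+EQ^2\le EQ_0^2$. Therefore $V\le2\|e\|^2+2\|u\|^2+EQ^2\le2V_{\rm PL}$.

In part 2, the hypothesis gives $\|u\|^2+E\{Q(Q-Q_0)\}=0$. Adding 12 times this identity yields

$$
4V_{\rm PL}-3V=\|e+3u\|^2+E(3Q-2Q_0)^2\ge0 .
$$

Part 2 is sharp by Corollary 1, because (14) shows that CL satisfies its hypothesis under Poisson sampling.

For sharpness in part 1, take the two-group population under Poisson sampling, with $a_i=1$ in group 0 and $r_1/(1-p_1)=2$. Modify PL by summing the equation for the coefficient of $s$ over group 0 only. By symmetry, the linearization of this coefficient is uncorrelated with those of the other two, which are unchanged. For $v=(0,2)$, the vector $b$ is supported on the coordinate of $s$, and we have $g=(2,0)$, $Q=0$, $f=(1,1)$ and $EQ_0^2=1$. Both $b^\top Z$ and $b^\top Z_{\rm PL}$ thus have variance 2, so $\operatorname{Var}(Z)=\operatorname{Var}(Z_{\rm PL})$. Yet $V=4$ and $V_{\rm PL}=2$. ∎

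## References

Beaumont, J.-F., Bosa, K., Brennan, A., Charlebois, J. and Chu, K. (2024). Authors' response to comments on "Handling non-probability samples through inverse probability weighting with an application to Statistics Canada's crowdsourcing data". *Survey Methodology*, 50(1).

Beresovsky, V., Gershunskaya, J. and Savitsky, T. D. (2023). Review of quasi-randomization approaches for estimation from non-probability samples. arXiv:2312.05383.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, 62, 121–128.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association*, 115, 2011–2021.

Graham, B. S., Pinto, C. C. de X. and Egel, D. (2012). Inverse probability tilting for moment condition models with missing data. *Review of Economic Studies*, 79, 1053–1079.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1029–1054.

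Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica*, 46, 1251–1271.

Henmi, M. and Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika*, 91, 929–941.

Kim, J. K. and Kwon, Y. (2024). Comments on "Exchangeability assumption in propensity-score based adjustment methods for population mean estimation using non-probability samples". *Survey Methodology*, 50(1).

Leedy, C. and Kim, J. K. (2026). Data integration using propensity score weighting under missing at random. arXiv:2611.03353.

Morikawa, K. and Kim, J. K. (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Review*, 49, 371–418.

Savitsky, T. D., Williams, M. R., Gershunskaya, J. and Beresovsky, V. (2023). Methods for combining probability and nonprobability samples under unknown overlaps. *Statistics in Transition new series*, 24(5).

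Scott, A. and Wild, C. (2002). On the robustness of weighted methods for fitting models to case-control data. *Journal of the Royal Statistical Society, Series B*, 64, 207–219.

Wang, L., Valliant, R. and Li, Y. (2021). Adjusted logistic propensity weighting methods for population inference using nonprobability volunteer-based epidemiologic cohorts. *Statistics in Medicine*, 40, 5237–5250.
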